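\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\DD}{\mathsf D}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Smooth and Well-Conditioned Convex Programming for Robust PCA under Rank--Sparsity Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a low-rank and a sparse $n\times n$ matrix can be separated exactly by minimizing one smooth, globally strongly convex function whose condition number is bounded by a numerical constant. The function has no parameter tied to the size of the data, and its minimizer is a Lipschitz function of the data, again with a numerical constant. We assume that the sparse part has at most $s$ nonzero entries in each row and column, and that the singular spaces of the low-rank part are nearly orthogonal to all $s$-sparse vectors. Up to half of the linear measurements may be removed at random if the rank and $s$ are at most $cn$. The result covers all $\mu$-incoherent matrices of rank $r_0$ when $s\le cn/(\mu r_0)$, which is the optimal order. For random singular spaces and $r_0\le\sqrt{n/\log n}$ it covers $s\le cn$. In these two cases a gradient is given by a semidefinite program. In the first case, a variant has condition number $O(\log^2(e+\mu r_0))$ and needs one singular value decomposition per gradient. With a larger condition number, the number of random measurements can be reduced to within logarithmic factors of the degrees of freedom.
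\end{abstract}

\section{Introduction}

Data in imaging, video analysis and information retrieval are often modelled as $M=L_0+S_0$, where $L_0\in\mathbb R^{n\times n}$ has low rank and $S_0$ is sparse with entries of arbitrary size. Cand\`es et al.\ \cite{CLMW} and Chandrasekaran et al.\ \cite{CSPW} proved that, under incoherence assumptions, both parts are recovered by principal component pursuit. This was extended in \cite{GMWM,WGMM} to the case where only the projection of $M$ onto a subspace $Q$ is known:
\begin{equation}\label{pcp}
\text{minimize}\quad \|L\|_*+\lambda\|S\|_1\qquad\text{subject to}\quad \cP_Q(L+S)=\cP_QM .
\end{equation}

A strongly convex objective has a unique minimizer and is easier to handle with first-order methods. Thresholding algorithms \cite{CCS} therefore add a quadratic term, which here gives
\begin{equation}\label{aug}
\text{minimize}\quad \|L\|_*+\lambda\|S\|_1+\frac{\|L\|_F^2+\|S\|_F^2}{2\tau}\qquad\text{subject to}\quad \cP_Q(L+S)=\cP_QM .
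\end{equation}
Zhang, Cai, Cheng and Zhu \cite{ZCCZ} showed that a finite $\tau$ preserves exact recovery when $Q=\mathbb R^{n\times n}$. You, Wan and Liu \cite{YWL} treated reduced measurements. In these results the modulus $1/\tau$ tends to zero as the corruptions grow. Moreover the objective is not differentiable, so no choice of $\tau$ gives it a finite condition number.

This paper asks how much strong convexity is compatible with exact separation. Under a deterministic incoherence condition, we show that the objective can be smooth and strongly convex on the whole space, with a condition number that depends neither on the dimension nor on the data. Our penalties for $L$ and $S$ are both nonconvex. The negative curvature of each is paid for by the other one and by the data term.

\subsection{Basic problem formulations}

We recall the result that is our starting point. It is not used in the proofs.

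\begin{theorem}[\cite{YWL}, in the model of \cite{GMWM}]\label{old}
Let $L_0$ be $\mu$-incoherent in the sense of \cite{CLMW}, with rank below $C_rn/(\mu\log^2n)$. Let $S_0$ have random signs and a Bernoulli support of small constant density $\rho$, and let $Q^\perp$ be a random subspace of dimension below $C_pn$. If $\lambda=n^{-1/2}$ and $\tau\ge 8\sqrt{15}\,\|M\|_F/(3\lambda)$, then with high probability $(L_0,S_0)$ solves \eqref{aug}.
\end{theorem}

Our program depends on an integer $1\le s\le n$, on real numbers $1\le r\le n$ and $1\le k\le n^2$, and on a set that describes the allowed singular spaces. The numerical constant $\varepsilon_0>0$ is fixed in \eqref{eps} below.

\begin{definition}\label{adm}
Let $\cC$ be a compact convex set of positive semidefinite $n\times n$ matrices that contains a positive definite one. We call $\cC$ \emph{admissible} if
\begin{equation}\label{spread}
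x^*\Sigma x\le\varepsilon_0\quad\text{for all }\Sigma\in\cC\text{ and all $s$-sparse unit vectors }x,
\end{equation}
and it is of one of the following types.

\emph{Type I.} $\|\Sigma\|\le1$ for all $\Sigma\in\cC$. We then put $\ell=1$.

\emph{Type II.} $\cC=\cC_\nu:=\{\Sigma\succeq0:\max_i\Sigma_{ii}\le\nu\}$. We then put $\ell=\log(e+\nu n)$. Here \eqref{spread} means $s\nu\le\varepsilon_0$.

The \emph{model set} $\mathcal M$ consists of the pairs $(L,S)$ with the following properties. The rank of $L$ is at most $r$, and the orthogonal projections onto its row and column spaces are each $\preceq$ some member of $\cC$. The matrix $S$ has at most $s$ nonzero entries in each row and column, and at most $k$ in total.
\end{definition}

The \emph{leverage} of $L$ is the largest diagonal entry of these two projections. From now on, a matrix of rank $r_0$ is called $\mu$-incoherent if its leverage is at most $\mu r_0/n$. No joint condition on the left and right singular vectors is imposed.

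The main term of our penalty measures how well $L$ reproduces itself. Let $\mathcal B$ be the convex set of all $P\in\mathbb R^{n\times n}$ with $P^*P\preceq\Sigma$ for some $\Sigma\in\cC$, and put
\begin{equation}\label{R}
R(L)=\min_{P_1,P_2\in\mathcal B}\ \|L^*-L^*P_1\|_F^2+\|L-LP_2\|_F^2 .
\end{equation}
For type II, $P\in\mathcal B$ says that every column of $P$ has squared norm at most $\nu$.

The other terms come from one family. For $1\le\beta\le3/2$, $0<\delta\le1$, $1\le t\le N$ and $Z\in\mathbb R^{N\times N}$, let
\[
\psi(z)=1-\exp\big(\delta^\beta-(z^2+\delta^2)^{\beta/2}\big),\qquad
\cG_{t,\beta,\delta}(Z)=\sup_{\theta>0}\ \theta^2\Big(\sum_{a=1}^N\psi\big(\sigma_a(Z)/\theta\big)-t\Big).
\]
A vector argument is read as a diagonal matrix. Write $G_{N,t}$ for the member with $\delta=t/N$ and $\beta=1+1/(2\log(e/\delta))$. Let $J(S)$ be the sum of $\cG_{s,1,1/1600}$ over the $n$ rows and the $n$ columns of $S$. Our penalty is
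\[
\Phi(L,S)=R(L)+\tfrac1{200}\big[J(S)+G_{n,r}(L)+G_{n^2,k}(\operatorname{vec}S)\big].
\]
Given a linear map $\cA$ and data $b$, the proposed program is
\begin{equation}\label{new}
\text{minimize}\quad F_b(L,S)=108\,\|\cA(L+S)-b\|_2^2+\Phi(L,S).
\end{equation}
The two terms $G$ serve only to handle missing measurements. They vanish identically when $r=n$ and $k=n^2$.

For an admissible $\cC$, and $\cA$ either the identity or a rescaled random projection of sufficient rank, we prove that $F_b$ is smooth and strongly convex, that \eqref{new} recovers every pair in $\mathcal M$, and that its solution is Lipschitz in $b$. When at least half of the measurements are kept, this gives the following cases (Theorem \ref{cases}).

\begin{center}\small
\begin{tabular}{llll}
$L_0$, of rank $r_0$ & errors per row, column & condition number & one gradient\\\hline
$\mu$-incoherent & $cn/(\mu r_0)$ & $C$ & SDP\\
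$\mu$-incoherent & $cn/(\mu r_0)$ & $C\log^2(e+\mu r_0)$ & one SVD\\
random spaces, $r_0\le\sqrt{n/\log n}$ & $cn$ & $C$ & SDP\\
random spaces, $r_0\le cn$ & $cn$ & $C$ & no bound claimed
\end{tabular}
\end{center}

The corruptions may be chosen by an adversary who knows $L_0$ and $Q$. The table does not contain Theorem \ref{old}, which allows a random support of constant density together with an arbitrary incoherent $L_0$ of large rank. Proposition \ref{limits} shows that no differentiable, strictly convex program of our form can cover that whole range.

\emph{Earlier work.} Exact separation at sparsity of order $n/(\mu r_0)$ is known for \eqref{pcp}, under somewhat stronger incoherence \cite{HKZ}, and for a nonconvex alternating method \cite{NNSAJ}. Compressive guarantees appear in \cite{WGMM,TV}. For noisy data $M+E$, the analysis of stable principal component pursuit in \cite{Zhou} bounds the error by $Cn\|E\|_F$ in the random model. On $\mathcal M$ we obtain $C\|E\|_F$. Cohen et al.\ \cite{CDPW} obtain Lipschitz decoders from abstract extension theorems, whereas ours is the solution of \eqref{new}.

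Nonconvex penalties that keep the whole objective convex have a long history; see Selesnick \cite{Sel} and, for the present problem, \cite{YPS}. Those penalties are built from the measurement map, carry a scale, and do not vanish on the model set. The quadratic envelope of the sparsity constraint in \cite{CGO} does vanish on its model set, but the resulting objective is nonconvex. We know of no earlier smooth and globally strongly convex formulation of exact low-rank plus sparse separation.

Several ingredients are borrowed. Self-representation is familiar from subspace clustering \cite{LLY}, and for type II the dual of \eqref{R} involves ridge leverage scores \cite{AM}. Exponents of the form $1+1/\log$ are the classical way to obtain strong convexity in the $\ell_1$ and nuclear norms \cite{NY,BCL}. The certificate for random subspaces follows \cite{BBHKSZ}. The main new step is the lower bound on the curvature of $R$, valid at every matrix, in Lemmas \ref{key} and \ref{LR}.

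\subsection{Contents and Notations}

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $X^*$ is the transpose. For $\Omega\subset[n]^2$, the map $\cP_\Omega$ keeps the entries in $\Omega$, and $\cP_{\Omega^\perp}$ keeps the others. The dilation of $H$ is
$\hat H=\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$.
The letters $c,C$ denote positive numerical constants. We put
\[
r'=r\log\frac{en}r,\qquad k'=k\log\frac{en^2}k,\qquad
\|(H,K)\|_\sharp^2=\|H\|_F^2+\|K\|_F^2+\frac{\|H\|_*^2}{r'}+\frac{\|K\|_1^2}{k'} .
\]
Curvature is measured by
\[
\DD f(x;h)=\tfrac12[f(x+h)+f(x-h)]-f(x),\qquad \dd f(x;h)=\liminf_{u\to0}u^{-2}\,\DD f(x;uh).
\]
For smooth $f$, $\dd f(x;h)$ is half the second derivative along $h$. The quantity $\dd f$ is superadditive in $f$. If $f\ge g$ and $f(x)=g(x)$, then $\dd f(x;h)\ge\dd g(x;h)$.

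Section 2 bounds the curvature of each penalty. Section 3 proves the recovery theorems and shows which restrictions are necessary. Section 4 concludes.

\section{Important Lemmas}

We begin with two known tools. Part (a) of the first is Schwarz's convexity criterion \cite{Zyg}, and part (b) is standard \cite{Nes}.

\begin{lemma}\label{schwarz}
Let $f$ be continuous on a Euclidean space.

(a) If $\dd f(x;h)\ge a$ for a fixed $h$ and all $x$, then $u\mapsto f(x+uh)-au^2$ is convex for all $x$.

(b) If $\DD f(x;h)\le a\|h\|_2^2$ for all $x,h$, then $a\|x\|_2^2-f(x)$ is convex. If $f$ is also convex, it is differentiable and its gradient is $2a$-Lipschitz.
\end{lemma}

\begin{lemma}[\cite{LMPV}]\label{dev}
Let $\Gamma$ be a $q\times N$ standard Gaussian matrix. Let $\mathcal T\subset\mathbb R^N$ be bounded, and put $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\ip gx$ with $g$ standard Gaussian. With probability at least $1-2e^{-u^2}$,
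\[
\sup_{x\in\mathcal T}\big|\|\Gamma x\|_2-\sqrt q\|x\|_2\big|\le C\Big(w(\mathcal T)+u\sup_{x\in\mathcal T}\|x\|_2\Big).
\]
\end{lemma}

To avoid vanishing multipliers we use a parameter $\alpha>0$. Let $R^\alpha$ be \eqref{R} with $\alpha(\|P_1\|_F^2+\|P_2\|_F^2)$ added to the objective. Let $\cG^\alpha$ be $\cG$ with the supremum restricted to $\theta\ge\alpha$, and define $G^\alpha$, $J^\alpha$ and $\Phi^\alpha$ accordingly.

Write $\psi(z)=\chi(z^2)$. The function $\chi$ is increasing and strictly concave, with $\chi(0)=0$, $\chi<1$ and $\chi'\le1/\delta$. Hence the expression defining $\cG$ is at most $\|Z\|_F^2/\delta-t\theta^2$. It follows that the supremum in $\cG^\alpha$ is attained and that $\cG^\alpha$ is continuous. Also $0\le\cG-\cG^\alpha\le N\alpha^2$, and $\mathcal B$ is compact. So all the functions above are continuous, and $\Phi^\alpha\to\Phi$ uniformly as $\alpha\to0$, term by term.

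At a maximizing $\theta\ge\alpha$ the derivative in $\theta$ is nonpositive. This reads
\begin{equation}\label{stat}
\sum_a\omega(\sigma_a(Z)/\theta)\le t,\qquad\text{where }\ \omega(z)=\psi(z)-\tfrac12z\psi'(z)=\chi(z^2)-z^2\chi'(z^2).
\end{equation}
By strict concavity, $\omega$ is strictly increasing in $|z|$, and $\omega(0)=0$. Using the function $\omega$ with $\beta=1$ and $\delta=1/1600$, we fix
\begin{equation}\label{eps}
d_0=\lceil1/\omega(1/3200)\rceil,\qquad \eta=1/224,\qquad \varepsilon_0=\eta^2/d_0 .
\end{equation}
A set $\Omega\subset[n]^2$ is called \emph{thin} if it has at most $d_0s$ elements in each row and column.

We now prove the main lemma. It concerns the Lagrangian of \eqref{R}. No relation between $X$ and $\Theta$ is assumed, and their eigenvalues may spread over any number of scales.

\begin{lemma}\label{key}
Let $X,H,Y$ be symmetric matrices and let $\Theta$ be positive definite. Put
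\[
\Psi(X)=\min_P\ \|X-XP\|_F^2+\|P\Theta\|_F^2,
\]
and let $P$ be the minimizer at $X$. Assume that
\[
\ip HY=\|Y\|_F^2,\qquad \|PY\|_F\le\eta\|Y\|_F,\qquad\|PYP^*\|_F\le3\eta\|Y\|_F .
\]
Then $\dd\Psi(X;H)\ge\frac12\|Y\|_F^2-\frac{15}{32}\|H\|_F^2$.
\end{lemma}

\begin{proof}
\textbf{A, the second variation.}
The minimizer is the unique solution of $X^2P+P\Theta^2=X^2$, so it depends smoothly on $X$. Put $W=I-P$ and $B=XW\Theta^{-1}$. Then
\begin{equation}\label{syl}
X^2W=P\Theta^2,\qquad X^2B+B\Theta^2=X\Theta .
\end{equation}
Write the minimizer at $X+uH$ as $P+u\Delta_u$, where $\Delta_u\to\Delta$ as $u\to0$. We have
\[
(X+uH)(W-u\Delta_u)=XW+u(HW-X\Delta_u)-u^2H\Delta_u .
\]
In the objective, the terms of order $u$ that contain $\Delta_u$ cancel by \eqref{syl}. Therefore
\begin{align}
\dd\Psi(X;H)&=\|HW-X\Delta\|_F^2-2\ip{XW}{H\Delta}+\|\Delta\Theta\|_F^2\nonumber\\
&=\|HW-X\Delta\|_F^2+\|HB-\Delta\Theta\|_F^2-\|HB\|_F^2 .\label{second}
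\end{align}
The second equation in \eqref{syl} gives $B=\int_0^\infty e^{-\xi X^2}X\Theta e^{-\xi\Theta^2}d\xi$. For any symmetric $X$ and any vector $x$ we have $\int_0^\infty\|Xe^{-\xi X^2}x\|_2^2\,d\xi\le\frac12\|x\|_2^2$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{half}
\|B\|\le\tfrac12 .
\end{equation}

\textbf{B, construction of a test pair.}
Let $E$ be the symmetric solution of $\Theta^2E+E\Theta^2=Y$, and set
\[
A_1=E\Theta^2,\qquad A_2=\Theta E\Theta,\qquad Z_1=WA_1,\qquad Z_2=BA_2 .
\]
Then $A_1+A_1^*=Y$ and $XZ_1=Z_2\Theta$. In an eigenbasis of $\Theta$, the entries of $A_1$ and $A_2$ are $\theta_j^2Y_{ij}/(\theta_i^2+\theta_j^2)$ and $\theta_i\theta_jY_{ij}/(\theta_i^2+\theta_j^2)$. Put $\zeta=\|Z_2\|_F$. By the symmetry of $Y$ and by \eqref{half},
\begin{equation}\label{AA}
\|A_1\|_F^2+\|A_2\|_F^2=\tfrac12\|Y\|_F^2,\qquad \zeta\le\tfrac12\|A_2\|_F\le\tfrac14\|Y\|_F .
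\end{equation}
Since $Z_2=XZ_1\Theta^{-1}$, \eqref{syl} gives
\[
\zeta^2=\ip{Z_1}{X^2Z_1\Theta^{-2}}=\ip{Z_1}{X^2WE}=\ip{Z_1}{PA_1^*}.
\]
Moreover $Z_1-PA_1^*=A_1-PY$. Consequently
\[
\|Z_1\|_F^2-\zeta^2=\ip{Z_1}{A_1-PY}\le\tfrac12\|Z_1\|_F^2+\tfrac12\|A_1-PY\|_F^2 .
\]
We have $\|A_1-PY\|_F^2\le\|A_1\|_F^2+2\eta\|Y\|_F^2$, and $\|A_1\|_F^2\le\frac12\|Y\|_F^2-4\zeta^2$ by \eqref{AA}. Hence
\begin{equation}\label{ZZ}
\|Z_1\|_F^2+\|Z_2\|_F^2\le\|A_1-PY\|_F^2+3\zeta^2\le(\tfrac12+2\eta)\|Y\|_F^2-\zeta^2 .
\end{equation}

\textbf{C, the lower bound.}
Apply $\|V\|_F^2\ge2\ip VZ-\|Z\|_F^2$ to the first two terms of \eqref{second}, with $Z=Z_1$ and $Z=-Z_2$ respectively. The terms containing $\Delta$ cancel because $XZ_1=Z_2\Theta$. Also $2\ip{HW}{Z_1}=\ip H{WYW^*}$. With \eqref{half} and \eqref{ZZ} we get
\[
\dd\Psi(X;H)\ge\ip H{WYW^*}-(\tfrac12+2\eta)\|Y\|_F^2+\zeta^2-\zeta\|H\|_F-\tfrac14\|H\|_F^2 .
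\]
The first hypothesis implies $\|Y\|_F\le\|H\|_F$. So $\zeta\le\frac14\|H\|_F$, and thus $\zeta^2-\zeta\|H\|_F\ge-\frac3{16}\|H\|_F^2$. Finally,
\[
\ip H{WYW^*}=\ip HY-2\ip H{PY}+\ip H{PYP^*}\ge\|Y\|_F^2-5\eta\|H\|_F^2 .
\]
The lemma follows, since $\frac14+\frac3{16}+7\eta=\frac{15}{32}$.
\end{proof}

For type I we will have $\|P\|\le1$. The next lemma replaces this bound for type II. Its part (b) adapts the dyadic estimate for triangular truncation \cite{KP}.

\begin{lemma}\label{typeII}
Let $X$ be symmetric of size $2n$, let $\Theta^2=\diag(t_j)$ be positive definite, and let $P$ solve $X^2P+P\Theta^2=X^2$. Assume that $\|Pe_j\|_2^2\le\nu$ for all $j$.

(a) If $Y$ is symmetric with at most $d$ nonzero entries per row, then $\|PYP^*\|_F\le3\sqrt{\nu d}\,\|Y\|_F$.

(b) $\|P\|\le C\log(e+\nu n)$.
\end{lemma}

\begin{proof}
Write $X^2=U\diag(\lambda_a)U^*$ with $\lambda_1\ge\lambda_2\ge\cdots$. Then $(U^*P)_{aj}=\pi_{aj}U_{ja}$, where $\pi_{aj}=\lambda_a/(\lambda_a+t_j)$.

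(a) Let $D$ be diagonal with $D_j=\sum_i|Y_{ij}|$. Then $-D\preceq Y\preceq D$ and $\|D\|_F\le\sqrt d\|Y\|_F$. The positive semidefinite matrices $P(D\pm Y)P^*$ have a nonnegative inner product, so $\|PYP^*\|_F\le\|PDP^*\|_F$.

The $(a,b)$ entry of $U^*PDP^*U$ is $\sum_jD_jU_{ja}U_{jb}\pi_{aj}\pi_{bj}$. It vanishes if $\lambda_a\lambda_b=0$. For $0<\lambda_b\le\lambda_a$ we split it in two by the identity
\[
\pi_{aj}\pi_{bj}=\pi_{bj}-\pi_{aj}\,\frac1{\lambda_a}\int_0^\infty e^{-\xi/\lambda_b}e^{-\xi/t_j}\,d\xi .
\]
The first parts are entries of $U^*PDU$, so their squares sum to at most $\|PD\|_F^2$. For fixed $a$, the second parts form a vector indexed by $b$. It is obtained from row $a$ of $U^*PD$ by applying the matrix with $(b,j)$ entry $\lambda_a^{-1}\int_0^\infty e^{-\xi/\lambda_b}U_{jb}e^{-\xi/t_j}d\xi$. This matrix has norm at most $\lambda_a^{-1}\int_0^\infty e^{-\xi/\lambda_a}d\xi=1$. So the squares of the second parts also sum to at most $\|PD\|_F^2$. By symmetry,
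\[
\|PDP^*\|_F\le2\sqrt2\,\|PD\|_F\le3\sqrt\nu\,\|D\|_F .
\]

(b) Call $Z$ a staircase if it is obtained from a matrix of norm at most $1$ by keeping only the first $k_j$ entries of each column $j$. We claim that $\|Z\|_F^2\le2^l$, with $l\ge0$ an integer, implies $\|Z\|\le l+1$.

This is clear for $l=0$. Otherwise, sort the columns so that $k_j$ is nondecreasing. Choose $j_0$ such that the columns before it, and those after it, each carry at most half of $\|Z\|_F^2$. The entries in columns $j\ge j_0$ and rows $a\le k_{j_0}$ form a full submatrix, of norm at most $1$. The other entries form two staircases on disjoint rows and columns, each of squared Frobenius norm at most $2^{l-1}$. The claim follows by induction.

Now $U^*P=\int_0^1Z_\xi\,d\xi$, where $(Z_\xi)_{aj}=U_{ja}\mathbf 1\{\pi_{aj}>\xi\}$. Each $Z_\xi$ is a staircase with $\|Z_\xi\|_F^2\le\xi^{-2}\|P\|_F^2\le2\nu n\xi^{-2}$. Integrating the resulting bound gives (b).
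\end{proof}

\begin{lemma}\label{LR}
Let $\cC$ be admissible. For all $L,H$, all $\alpha>0$ and every thin $\Omega$,
\[
\dd R^\alpha(L;H)\ge\tfrac1{16}\|H\|_F^2-\|\cP_{\Omega^\perp}H\|_F^2,\qquad \DD R(L;H)\le C\ell^2\|H\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $P_1,P_2$ be optimal for $R^\alpha(L)$. The problem is convex in the variables $P_i$ and $\Sigma_i\in\cC$. Its constraints $P_i^*P_i\preceq\Sigma_i$ are strictly feasible, so they have Lagrange multipliers $T_i\succeq0$. For type II we use the constraints $\|P_ie_j\|_2^2\le\nu$ instead, and then $T_i$ is diagonal.

Put $P=\diag(P_1,P_2)$ and $\Theta^2=\diag(T_1,T_2)+\alpha I$. The square of a dilation is block diagonal, hence so is the minimizer in $\Psi$ at any dilation. Weak duality therefore gives a constant $a$ such that
\[
R^\alpha(L')\ge\Psi(\hat L')-a\quad\text{for all }L'.
\]
By strong duality, equality holds at $L'=L$, and $P$ is the minimizer in $\Psi(\hat L)$.

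Let $Y$ be the dilation of $\cP_\Omega H$. Each column of $Y$ lies in one block and is a sum of $d_0$ disjointly supported $s$-sparse vectors. By \eqref{spread}, $\|PY\|_F\le\sqrt{d_0\varepsilon_0}\,\|Y\|_F=\eta\|Y\|_F$. The bound $\|PYP^*\|_F\le3\eta\|Y\|_F$ follows from $\|P\|\le1$ for type I, and from Lemma \ref{typeII}(a) for type II. Lemma \ref{key} now gives
\[
\dd R^\alpha(L;H)\ge\dd\Psi(\hat L;\hat H)\ge\|\cP_\Omega H\|_F^2-\tfrac{15}{16}\|H\|_F^2,
\]
which is the first claim.

Using the same $P_1,P_2$ at $L\pm H$ shows that $\DD R^\alpha(L;H)\le\|\hat H(I-P)\|_F^2$. In both types $\|P\|\le C\ell$, by Lemma \ref{typeII}(b) for type II. Let $\alpha\to0$.
\end{proof}

Thus $R$ is strongly convex along all thinly supported directions. The next lemma shows that $J$ has large positive curvature in the remaining ones.

\begin{lemma}\label{LJ}
For every $S$ and $\alpha>0$ there is a thin $\Omega$ such that, for all $K$,
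\[
\dd J^\alpha(S;K)\ge400\|\cP_{\Omega^\perp}K\|_F^2-\|K\|_F^2 .
\]
\end{lemma}

\begin{proof}
Here $\beta=1$ and $\delta=1/1600$. With $y=(z^2+\delta^2)^{1/2}$,
\[
\psi''(z)=e^{\delta-y}\Big(\frac{\delta^2}{y^3}-\frac{z^2}{y^2}\Big)\ge800\cdot\mathbf 1\{|z|\le\delta/2\}-1 .
\]
For each row or column $x$ of $S$, fix a maximizing $\theta$ and call the entry $x_a$ large if $|x_a|>\theta\delta/2$. By \eqref{stat} and \eqref{eps}, $x$ has at most $d_0s$ large entries. Freezing $\theta$ gives a smooth minorant that touches at $x$, so
\[
\dd\cG^\alpha(x;h)\ge\tfrac12\sum_a\psi''(x_a/\theta)h_a^2\ge400\sum_{a\text{ not large}}h_a^2-\tfrac12\|h\|_2^2 .
\]
Let $\Omega$ be the set of entries that are large in both their row and their column. Summing over rows and columns proves the lemma.
\end{proof}

\begin{lemma}\label{LG}
For all $Z,H\in\mathbb R^{N\times N}$ we have $\DD\cG_{t,\beta,\delta}(Z;H)\le\|H\|_F^2/\delta$, and
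\[
\dd G^\alpha_{N,t}(Z;H)\ge\frac{\|H\|_*^2}{960\,t\log(eN/t)}-\frac32\|H\|_F^2 .
\]
\end{lemma}

\begin{proof}
\textbf{A, the upper bound.}
We have $\cG(Z)=\phi(ZZ^*)$, where $\phi(A)=\sup_{\xi>0}[\xi\tr\chi(A/\xi)-t\xi]$. The perspective of the concave function $\tr\chi$ is jointly concave, so $\phi$ is concave on the positive semidefinite cone. Since $\chi'\le1/\delta$,
\[
\tfrac12[\cG(Z+H)+\cG(Z-H)]\le\phi(ZZ^*+HH^*)\le\cG(Z)+\|H\|_F^2/\delta .
\]

\textbf{B, two scalar estimates.}
Now let $\delta=t/N$, $\Lambda=\log(e/\delta)$ and $\beta=1+1/(2\Lambda)$. Put $y=(z^2+\delta^2)^{1/2}$ and $v=y^\beta-\delta^\beta$. Then $\psi=1-e^{-v}$ and $\psi''=e^{-v}(v''-v'^2)$. Differentiation gives
\[
v''\ge\frac{y^{\beta-2}}{2\Lambda},\qquad v'^2\le\tfrac94y^{2\beta-2}\le\tfrac94(1+v),\qquad zv'\le\tfrac32(v+\delta).
\]
In particular $e^{-v}v'^2\le9/4$. If $v\le1$, then $y^\beta\le2(\psi+\delta)$ and $y^{2\beta-2}\ge\delta^{1/\Lambda}\ge1/e$, so $e^{-v}v''\ge1/(4e^2\Lambda(\psi+\delta))$. If $v\ge1$, then $\psi\ge1/2$ and $\psi''+3\ge3/4$. In both cases
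\begin{equation}\label{sc}
\psi''(z)\ge\frac1{30\Lambda(\psi(z)+\delta)}-3 .
\end{equation}
Next, $ve^{-v}\le\psi$ gives $z\psi'\le\frac32(\psi+\delta)$, that is, $\psi\le4\omega+3\delta$. At a maximizing $\theta$, \eqref{stat} therefore yields
\begin{equation}\label{count}
\sum_{a=1}^N\big(\psi(\sigma_a(Z)/\theta)+\delta\big)\le8t .
\end{equation}

\textbf{C, the lower bound.}
Freezing $\theta$ gives the touching minorant $\theta^2(\frac12\tr\psi(\hat Z/\theta)-t)$. Work in an eigenbasis of $\hat Z/\theta$, with eigenvalues $x_a$, and put $w_a=\psi(x_a)+\delta$. By \eqref{count}, $\sum_{a=1}^{2N}w_a\le16t$. Between $x_a$ and $x_b$ we have $\psi+\delta\le w_a+w_b$. The Daleckii--Krein formula \cite{Bha} and \eqref{sc} give
\[
\dd G^\alpha_{N,t}(Z;H)\ge\frac14\sum_{a,b}\frac{\psi'(x_a)-\psi'(x_b)}{x_a-x_b}\hat H_{ab}^2
\ge\frac1{120\Lambda}\sum_{a,b}\frac{\hat H_{ab}^2}{w_a+w_b}-\frac32\|H\|_F^2,
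\]
where the quotient means $\psi''(x_a)$ if $x_a=x_b$. Choose an orthogonal $O$ with $\ip O{\hat H}=2\|H\|_*$. Since $\sum_{a,b}(w_a+w_b)O_{ab}^2\le32t$, the Cauchy--Schwarz inequality shows that the last sum is at least $\|H\|_*^2/(8t)$.
\end{proof}

\section{Bounding the condition number}

We first give a deterministic sufficient condition on the measurements. We then verify it for random subspaces, and finally choose the parameters explicitly.

\begin{theorem}\label{main}
Let $\cC$ be admissible. Suppose that the linear map $\cA$ satisfies
\begin{equation}\label{M}
\|H+K\|_F\le3\|\cA(H+K)\|_2+\tfrac1{2000}\|(H,K)\|_\sharp\quad\text{for all }H,K .
\end{equation}
Put $\kappa=\ell^2+n/r+n^2/k+\|\cA\|^2$. Then the following statements hold.

(a) For every $b$, the function $F_b$ is $c$-strongly convex on $\mathbb R^{n\times n}\times\mathbb R^{n\times n}$, and its gradient is $C\kappa$-Lipschitz.

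(b) If $(L_0,S_0)\in\mathcal M$ and $b=\cA(L_0+S_0)$, then $(L_0,S_0)$ is the unique solution of \eqref{new}.

(c) For arbitrary $b,b'$, the solutions $x_b,x_{b'}$ of \eqref{new} satisfy, with $E=b'-b$,
\[
\|x_{b'}-x_b\|_\sharp\le C\min\big\{\|E\|_2,\ \sqrt{r'}\,\|\cA^*E\|+\sqrt{k'}\,\|\cA^*E\|_\infty\big\}.
\]

(d) From any starting point, the restarted accelerated gradient method reduces the distance to $x_b$ by a factor $\epsilon\in(0,1)$ within $C\sqrt\kappa\log(2/\epsilon)$ exact gradient evaluations.
\end{theorem}

If $\cA$ is the identity, \eqref{M} is trivial. We may then take $r=n$ and $k=n^2$, which gives $\kappa=\ell^2+3$. Note also that $F_b=\Phi$ on the affine set $\cA(L+S)=b$. So (a) and (b) hold equally for minimizing $\Phi$ under this constraint, which is the format of \eqref{aug}.

\begin{proof}
Fix $x=(L,S)$ and $h=(H,K)$. Take the thin set $\Omega$ of Lemma \ref{LJ} and use the same set in Lemma \ref{LR}. Together with Lemma \ref{LG}, this gives
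\begin{align*}
\dd\Phi^\alpha(x;h)\ge{}&\tfrac1{16}\|H\|_F^2-\|\cP_{\Omega^\perp}H\|_F^2+2\|\cP_{\Omega^\perp}K\|_F^2\\
&-\tfrac1{80}\big(\|H\|_F^2+\|K\|_F^2\big)+2m\Big(\frac{\|H\|_*^2}{r'}+\frac{\|K\|_1^2}{k'}\Big),
\end{align*}
where $m=1/384000$. The triangle inequality implies
\begin{align*}
\|\cP_{\Omega^\perp}H\|_F^2&\le2\|\cP_{\Omega^\perp}K\|_F^2+2\|H+K\|_F^2,\\
3\|H\|_F^2&\ge\|H\|_F^2+\|K\|_F^2-2\|H+K\|_F^2 .
\end{align*}
Since $\frac1{48}-\frac1{80}\ge2m$, we obtain
\[
\dd\Phi^\alpha(x;h)\ge2m\|h\|_\sharp^2-3\|H+K\|_F^2\ge m\|h\|_\sharp^2-54\|\cA(H+K)\|_2^2,
\]
where the last step uses \eqref{M}. This bound depends neither on $x$ nor on $\alpha$. Apply Lemma \ref{schwarz}(a), let $\alpha\to0$, and add the data term. We find that
\begin{equation}\label{conv}
u\mapsto F_b(x+uh)-u^2\mathcal Q(h)\ \text{ is convex},\qquad \mathcal Q(h)=m\|h\|_\sharp^2+54\|\cA(H+K)\|_2^2 .
\end{equation}
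Hence $F_b$ is $2m$-strongly convex. The upper bounds in Lemmas \ref{LR} and \ref{LG} give $\DD F_b(x;h)\le C\kappa(\|H\|_F^2+\|K\|_F^2)$. Lemma \ref{schwarz}(b) completes the proof of (a).

For (b), letting $\theta\to0$ shows that $\cG\ge0$, so $F_b\ge0$. Since $\psi<1$ and $\psi(0)=0$, the function $\cG_{t,\beta,\delta}$ vanishes on matrices of rank at most $t$. Taking for $P_1,P_2$ the projections onto the column and row spaces of $L_0$ shows that $R(L_0)=0$. Hence $F_b(L_0,S_0)=0$, and the minimizer is unique by (a).

For (c), put $h=x_{b'}-x_b$. By \eqref{conv} and optimality,
\[
F_b(x_{b'})-F_b(x_b)\ge\mathcal Q(h),\qquad F_{b'}(x_b)-F_{b'}(x_{b'})\ge\mathcal Q(h).
\]
Adding these gives $\mathcal Q(h)\le108\ip{\cA(H+K)}E$. Completing the square yields $m\|h\|_\sharp^2\le54\|E\|_2^2$. The second bound follows from
\[
\ip{\cA(H+K)}E\le\|H\|_*\|\cA^*E\|+\|K\|_1\|\cA^*E\|_\infty .
\]

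For (d), $j$ accelerated steps from $x$ leave an objective gap of at most $C\kappa\|x-x_b\|_F^2/j^2$ \cite{Nes}. By (a), the distance to $x_b$ is halved after $C\sqrt\kappa$ steps, and we then restart.
\end{proof}

\emph{Computing the gradient.} By Lemmas \ref{LR}, \ref{LG} and \ref{schwarz}(b), every term of $\Phi$ is a quadratic plus a concave function. Their sum is differentiable, so each term is differentiable. Its gradient equals that of any smooth function that touches it from one side. Thus, for optimal $P_1,P_2$ in \eqref{R},
\[
\nabla R(L)=2(I-P_1)(I-P_1)^*L+2L(I-P_2)(I-P_2)^* .
\]
If $Z=U\diag(\sigma_a)V^*$ has rank at most $t$, then $\nabla\cG(Z)=0$. Otherwise $\nabla\cG(Z)=\theta\,U\diag(\psi'(\sigma_a/\theta))V^*$, where $\theta$ solves $\sum_a\omega(\sigma_a/\theta)=t$.

When $\cC$ has a semidefinite representation, \eqref{R} is a semidefinite program. For type II it splits over the columns. Column $j$ of $P_2$ is $L^*L(L^*L+t_jI)^{-1}e_j$, where $t_j\ge0$ is the least value at which its squared norm is at most $\nu$; the case $t_j=0$ is read as a limit. The same holds for $P_1$ with $LL^*$. A gradient of $\Phi$ then costs one SVD of $L$, a few matrix products and at most $4n+2$ monotone scalar equations.

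\begin{theorem}\label{random}
Let $\cC$ be admissible. Let $Q$ be a uniformly random subspace of $\mathbb R^{n\times n}$ of dimension
\begin{equation}\label{q}
q\ge C\Big(nr\log\frac{en}r+k\log^2\frac{en^2}k\Big),
\end{equation}
and let $\cA=(n/\sqrt q)\cP_Q$. With probability at least $1-3e^{-cq}$, all conclusions of Theorem \ref{main} hold, with $\kappa\le\ell^2+2n/r+n^2/k$.
\end{theorem}

\begin{proof}
Realize $Q$ as the row space of a $q\times n^2$ standard Gaussian matrix $\Gamma$. The set $\mathcal T=\{H+K:\|(H,K)\|_\sharp\le1\}$ has radius at most $\sqrt2$. An $n\times n$ Gaussian matrix has expected norm at most $2\sqrt n$. The set $\{\|K\|_1\le\sqrt{k'},\ \|K\|_F\le1\}$ has width at most $C(k'\log(en^2/k'))^{1/2}$ by \cite{PV}, and $k\le k'\le n^2$. Hence
\[
w(\mathcal T)\le2\sqrt{nr'}+C\sqrt k\log(en^2/k).
\]
Apply Lemma \ref{dev} with $u=c\sqrt q$. By \eqref{q}, every $x\in\mathcal T$ satisfies $\|x\|_F\le\|\Gamma x\|_2/\sqrt q+1/2000$. With probability at least $1-e^{-n^2/2}$ we also have $\|\Gamma\|\le3n$, and then $\|\Gamma x\|_2/\sqrt q\le3\|\cA x\|_2$. This gives \eqref{M} by homogeneity. Finally $\|\cA\|^2=n^2/q\le n/r$.
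\end{proof}

To reach a constant density of errors at growing rank, we use two more sets. Let $\cC_{\max}$ consist of all $0\preceq\Sigma\preceq I$ that satisfy \eqref{spread}. Put $\gamma=\varepsilon_0/3$. Let $\cC_{\rm sos}$ consist of all $0\preceq\Sigma\preceq I$ for which
\begin{equation}\label{sos}
\gamma\big(\|x\|_2^2+\|x\|_2^4+s^{-1}\|w\|_4^4\big)-\sum_iw_ix_i(\Sigma x)_i
\end{equation}
is a sum of squares of polynomials in $(x,w)\in\mathbb R^{2n}$. This polynomial has degree four and is affine in $\Sigma$. So $\cC_{\rm sos}$ is compact and convex, and has a semidefinite representation of size polynomial in $n$.

\begin{theorem}\label{cases}
There are numerical constants $c_1,c,C>0$ with the following property. Let $Q^\perp$ be a uniformly random subspace of dimension at most $n^2/2$. Take $\cA$ as in Theorem \ref{random}, $r=c_1n$ and $k=c_1n^2$. In each case below, with probability at least $1-Cn^{-10}$, the conclusions of Theorem \ref{main} hold, and \eqref{new} recovers $(L_0,S_0)$ for every $S_0$ with at most $s$ nonzero entries in each row and column.

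(a) Let $s\le cn/(\mu r_0)$ and $\nu=\mu r_0/n$, and let $L_0$ range over all $\mu$-incoherent matrices of rank $r_0\ge1$. With $\cC=\cC_\nu\cap\{\|\Sigma\|\le1\}$ we have $\kappa\le C$. With $\cC=\cC_\nu$ we have $\kappa\le C\log^2(e+\mu r_0)$.

(b) Let $s\le cn$, and let the row and column spaces of $L_0$ each be uniformly distributed, of dimension $r_0\le\sqrt{n/\log n}$. With $\cC=\cC_{\rm sos}$ we have $\kappa\le C$.

(c) Statement (b) holds for all $r_0\le cn$ if $\cC=\cC_{\max}$.
\end{theorem}

\begin{proof}
Choose $c_1$ so that \eqref{q} holds for $q\ge n^2/2$. For small $c$, the condition $1\le s\le cn$ forces $n$ to be large, and in every case $r_0\le r$ and $sn\le k$. By Theorem \ref{random}, it remains to check that $\cC$ is admissible and contains the two projections of $L_0$. In (a) this is immediate, since $s\nu\le c\le\varepsilon_0$.

In (b) and (c), write either projection as $\Pi=\Gamma(\Gamma^*\Gamma)^{-1}\Gamma^*$, where $\Gamma$ is an $n\times r_0$ standard Gaussian matrix with rows $g_i$. With probability at least $1-e^{-n/32}$ we have $\Gamma^*\Gamma\succeq nI/4$, which we now assume.

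For (c), the set $\cC_{\max}$ contains $\varepsilon_0I$ and is admissible. By a union bound, all submatrices formed by $s$ rows of $\Gamma$ have norm at most $\sqrt s+\sqrt{r_0}+\sqrt{\varepsilon_0n}/4$, except with probability $\binom nse^{-\varepsilon_0n/32}$. For small $c$ this probability is exponentially small in $n$, and the norm bound is at most $\sqrt{\varepsilon_0n}/2$. Since $x^*\Pi x\le4\|\Gamma^*x\|_2^2/n$, we get $\Pi\in\cC_{\max}$.

For (b), evaluate \eqref{sos} at an $s$-sparse unit vector $x$ and the indicator $w$ of its support. This gives \eqref{spread}. Write $f\preceq_{\rm s}g$ when $g-f$ is a sum of squares. For $y=\Sigma x$,
\[
w_ix_iy_i\preceq_{\rm s}\gamma x_i^2+\frac{w_i^2y_i^2}{4\gamma}\preceq_{\rm s}\gamma x_i^2+\frac\gamma sw_i^4+\frac s{64\gamma^3}y_i^4 .
\]
So a matrix $0\preceq\Sigma\preceq I$ lies in $\cC_{\rm sos}$ whenever
\begin{equation}\label{hyper}
\|\Sigma x\|_4^4\preceq_{\rm s}64\gamma^4s^{-1}\|x\|_2^4 .
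\end{equation}
A small positive multiple of $I$ satisfies \eqref{hyper}, so $\cC_{\rm sos}$ is admissible.

Let $v_i=\operatorname{vec}(g_ig_i^*-I)$, so that $\mathbb Ev_iv_i^*\preceq2I$. With probability at least $1-n^{-10}$, every $i$ satisfies $\|v_i\|_2^2\le C(r_0+\log n)^2\le a$, where $a=C'n/\log n$. Apply the matrix Chernoff inequality \cite{Tro} to the summands truncated at this level. For $u\ge e$ it gives
\[
\mathbb P\Big(\Big\|\sum_iv_iv_i^*\mathbf 1\{\|v_i\|_2^2\le a\}\Big\|\ge2un\Big)\le r_0^2(e/u)^{2un/a}.
\]
Taking $u$ to be a large constant, we get $\|\sum_iv_iv_i^*\|\le Cn$ with probability at least $1-2n^{-10}$. Put $z=(\Gamma^*\Gamma)^{-1}\Gamma^*x$, so that $\|z\|_2^2\preceq_{\rm s}4\|x\|_2^2/n$. Then
\[
\|\Pi x\|_4^4=\sum_i\ip{g_i}z^4\preceq_{\rm s}2\sum_i\ip{g_ig_i^*-I}{zz^*}^2+2n\|z\|_2^4\preceq_{\rm s}Cn\|z\|_2^4\preceq_{\rm s}\frac{16C}n\|x\|_2^4 .
\]
Thus $\Pi$ satisfies \eqref{hyper} when $s\le cn$.
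\end{proof}

The last result shows that a condition like \eqref{spread} is needed, that the sparsity in Theorem \ref{cases}(a) has the optimal order, and that the penalties cannot both be convex.

\begin{proposition}\label{limits}
(a) Let $\Pi$ be the projection onto a subspace of $\mathbb R^n$. Suppose that an $a$-Lipschitz map recovers $(L,S)$ from $L+S$ whenever $L=\Pi L\Pi$ and $S$ has at most $s$ nonzero entries in each row and column. Then $x^*\Pi x\le\sqrt{1-a^{-2}}$ for all $s$-sparse unit vectors $x$. If $s\nu\ge1$, no map recovers all pairs with such an $S$ and with $L$ of leverage at most $\nu$.

In (b) and (c), let $f,g$ be differentiable, and let $\|\cA(L+S)-b\|_2^2+f(L)+g(S)$ be strictly convex. Call $(L,S)$ recovered if it is the minimizer for $b=\cA(L+S)$.

(b) Let $\nu\ge1/(n-1)$, and suppose that every rank-one matrix of leverage at most $\nu$ occurs in a recovered pair. If a sign pattern has a row with at least $1/\nu$ nonzero entries, then some $S$ with this sign pattern occurs in no recovered pair.

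(c) Suppose that two distinct matrices $L,L'$, and all $S$ with one nonzero entry, occur in recovered pairs. Then $f$ and $g$ are not both convex.
\end{proposition}

\begin{proof}
(a) Put $v=\Pi x$ and compare $(vv^*,-xx^*)$ with $(0,0)$. The pairs are at distance at least $1$, and their sums are at distance $\sqrt{1-(x^*\Pi x)^2}$. If $s\nu\ge1$, take $x$ constant on $s$ coordinates. Then $xx^*$ has leverage $1/s\le\nu$, and $(xx^*,-xx^*)$ has sum zero.

(b) A pair is recovered exactly when $\nabla f(L)=0$ and $\nabla g(S)=0$. So the recovered pairs form a product set. Let $i$ be the given row and $v$ the indicator of its support. The matrices $L=\mathbf 1v^*$ and $L'=(\mathbf 1-e_i)v^*$ have leverage at most $\nu$. Let $S$ be twice the sign pattern and let $S'=S+e_iv^*$, which has the same signs. Since $L+S=L'+S'$, the pairs $(L,S)$ and $(L',S')$ cannot both be recovered. Hence $S$ or $S'$ occurs in no recovered pair.

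(c) A convex $g$ would be minimal on the convex hull of the matrices with one nonzero entry, and so would be constant. A convex $f$ would be constant on the segment from $L$ to $L'$. The objective would then be constant on the segment from $(L,-L)$ to $(L',-L')$.
\end{proof}

A Bernoulli support of density $\rho\ge2/(\mu r_0)$ has, with high probability, a row with at least $n/(\mu r_0)$ elements. By part (b), random supports therefore do not improve the order in Theorem \ref{cases}(a) for programs of this form, as long as all incoherent matrices and all magnitudes are allowed.

\section{Conclusion}

When the singular spaces are nearly orthogonal to sparse vectors, exact separation of a low-rank and a sparse matrix is a smooth, strongly convex problem. Its modulus of convexity and the Lipschitz constant of its solution are numerical, and no parameter has to follow the size of the corruptions or of the noise. For sets of type I, the condition number is also numerical if a random half of the measurements is kept and the rank and $s$ are at most $cn$.

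The constants were chosen to keep the proofs short. For instance, $\varepsilon_0$ is of order $10^{-10}$, so the theorems give no guarantee at practical dimensions. We do not know whether a numerical condition number is possible with a single SVD per gradient. We also do not know whether a penalty that couples $L$ and $S$ can cover the whole random model of Theorem \ref{old}.

\begin{thebibliography}{99}\small
\bibitem{BCL} K. Ball, E. Carlen and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994).
\bibitem{BBHKSZ} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, STOC 2012.
\bibitem{Bha} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{CCS} J.-F. Cai, E. Cand\`es and Z. Shen, A singular value thresholding algorithm for matrix completion, SIAM J. Optim. 20 (2010).
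\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, J. ACM 58 (2011).
\bibitem{CGO} M. Carlsson, D. Gerosa and C. Olsson, An unbiased approach to compressed sensing, arXiv:1806.05283.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, Rank-sparsity incoherence for matrix decomposition, SIAM J. Optim. 21 (2011).
\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, arXiv:2009.09907.
\bibitem{AM} A. El Alaoui and M. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, NeurIPS 2015.
\bibitem{GMWM} A. Ganesh, K. Min, J. Wright and Y. Ma, Principal component pursuit with reduced linear measurements, arXiv:1202.6445.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang, Robust matrix decomposition with sparse corruptions, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{KP} S. Kwapie\'n and A. Pe\l czy\'nski, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970).
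\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in Geometric Aspects of Functional Analysis, Springer, 2017.
\bibitem{LLY} G. Liu, Z. Lin and Y. Yu, Robust subspace segmentation by low-rank representation, ICML 2010.
\bibitem{NY} A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{NNSAJ} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, Non-convex robust PCA, NeurIPS 2014.
\bibitem{PV} Y. Plan and R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach, IEEE Trans. Inform. Theory 59 (2013).
\bibitem{Sel} I. Selesnick, Sparse regularization via convex analysis, IEEE Trans. Signal Process. 65 (2017).
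\bibitem{TV} J. Tanner and S. Vary, Compressed sensing of low-rank plus sparse matrices, arXiv:2007.09457.
\bibitem{Tro} J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
\bibitem{WGMM} J. Wright, A. Ganesh, K. Min and Y. Ma, Compressive principal component pursuit, arXiv:1202.4596.
\bibitem{YPS} L. Yin, A. Parekh and I. Selesnick, Stable principal component pursuit via convex analysis, IEEE Trans. Signal Process. 67 (2019).
\bibitem{YWL} Q. You, Q. Wan and Y. Liu, Strongly convex programming for principal component pursuit, arXiv preprint, September 2012.
\bibitem{ZCCZ} H. Zhang, J.-F. Cai, L. Cheng and J. Zhu, Strongly convex programming for exact matrix completion and robust principal component analysis, arXiv:1112.3946.
\bibitem{Zhou} Z. Zhou, X. Li, J. Wright, E. Cand\`es and Y. Ma, Stable principal component pursuit, ISIT 2010.
\bibitem{Zyg} A. Zygmund, Trigonometric Series, Vol. I, Cambridge University Press, 1959.
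\end{thebibliography}

\end{document}
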